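\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Bias}{\operatorname{Bias}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\zw}{\zeta_{\mathrm{w}}}
\newcommand{\zb}{\zeta_{\mathrm{b}}}

\title{Distributional Random Forests under Bounded Densities:\\ Failure of the Pointwise Rate and the Sharp Order\\ of the Bias Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Distributional Random Forest \citep{cevid} estimates a conditional distribution by reweighting the training responses. Its main guarantee is a pointwise polynomial rate in the MMD metric for honest, $\alpha$-regular, random-split trees, with one exponent for all covariate densities bounded away from zero and infinity. We show that this guarantee is false in every covariate dimension $p\ge2$, and that no splitting criterion within this class of trees restores it. For each $\varepsilon>0$ there is one Gaussian linear model, with a two-valued covariate density, in which every such forest has bias at least $s^{-\varepsilon}$ at the centre of the cube for all large subsample sizes $s$. We then determine, up to constant factors, how the worst-case bias exponent depends on a large ratio $\Lambda$ between the density bounds. It is $\Lambda^{-\zw}$ for the worst forest and $\Lambda^{-\zb}$ for the best forest tailored to the test point, with explicit $0<\zb<\zw<1$. We also give a density, bounded below and with all powers integrable, for which every such forest is inconsistent on a piece of a hyperplane. For bounded densities the failure is confined to exceptional test points: the original rate holds almost everywhere and at every continuity point of the density.
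\end{abstract}

\section{Introduction}

Covariates are rarely spread evenly over their range. They depend on each other, and some subpopulations are sampled much more heavily than others. Nonparametric theory usually allows for this by assuming that the covariate density lies between two positive constants. For kernel and nearest neighbor estimators, the ratio of these constants enters the error bound as a multiplicative factor and leaves the rate alone. It is natural to expect the same of a Random Forest \citep{breiman}, which is also a local average.

Let $\X\in[0,1]^p$ be the covariates and $\mathbf{Y}\in\mathbb{R}^d$ the response. Write $\mu(\x)$ for the embedding of the law of $\mathbf{Y}$ given $\X=\x$ into the reproducing kernel Hilbert space $\HH$ of a bounded continuous kernel. The Distributional Random Forest (DRF) of \citet{cevid} produces an estimate $\hat\mu_n(\x)$ from honest trees grown on subsamples of size $s_n\asymp n^\beta$, where $0<\beta<1$. Each split gives both children at least a fraction $\alpha$ of the observations, and each coordinate is split with probability at least $\pi/p$. Theorem~2 of that paper states that, if $\mu$ is Lipschitz and the density of $\X$ is bounded away from zero and infinity, then at any given test point
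\begin{equation}\label{eq:claim}
\|\hat\mu_n(\x)-\mu(\x)\|_\HH=O_p(n^{-\gamma}),\qquad
\gamma=\frac12\min\Big(1-\beta,\ \frac{\log(1-\alpha)}{\log\alpha}\,\frac{\pi}{p}\,\beta\Big).
\end{equation}
The exponent is small, and one may hope that a better analysis or a better splitting criterion would increase it.

In this paper we show that it has to be decreased. For $p\ge2$, no positive exponent is valid for all bounded densities. This holds for each forest in the class separately, even for one that knows the distribution of the data and the test point.

The reason is easiest to see for $p=2$ at the origin. Let the density be $\Lambda$ times larger on the thin cusp $\{x_2\le x_1^m\}$ than elsewhere. As long as most observations of a cell lie on the cusp, every admissible split must cut through the cusp. A split along $X_2$ then discards the sparsely populated part of the cell, so the cusp goes on dominating. The tree can escape only through a long run of splits along $X_1$, and the random choice of coordinates makes such runs rare. Until it escapes, a cell of probability $1/s$ has length at least of order $s^{-1/(m+1)}$. The two conditions that are meant to make the leaves small thus combine to keep them long.

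\subsection{Related work and our contribution}

Balanced splits and randomized splitting directions were used by \citet{meinshausen} to prove consistency of quantile forests; see \citet{bladt} for recent consistency results for honest trees. \citet{wager} turned these conditions into a polynomial bound on the leaf diameter. They proved the bound for uniform covariates, where the share of observations kept by a split is close to the share of length. The wider assumption of a bounded density is adopted by \citet{athey}, by \citet{cevid}, and in the inference theory for DRF of \citet{naf}. The proof of \eqref{eq:claim} quotes the diameter bound under this wider assumption with an unchanged exponent, and this is the step that fails. The two shares can differ by a factor of order $\Lambda$ at every split, and these factors can accumulate.

The negative results on forests that we know of have other causes. \citet{tang} study inconsistency due to too little or too much subsampling. \citet{cattaneo} show that CART can converge very slowly at some points because it makes unbalanced splits, which $\alpha$-regularity forbids. \citet{tan} show that single honest trees cannot exploit additivity. The closest work is that of \citet{bettinger}, who relate optimal rates to the shape of the cells and show that random-split trees can miss the optimal rate. In our examples the design alone drives the exponent arbitrarily close to zero, in a fixed dimension and for all splitting rules at once.

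Two classical ideas enter our proofs. Averages over thin rectangles can behave very differently from averages over cubes \citep{saks,jmz}, and our category argument is in the spirit of Saks. The probability of escaping from the cusp is governed by an exponent of Cram\'er--Lundberg type, as in ruin problems \citep{feller}.

Our contribution has three parts. First, we give a counterexample to \eqref{eq:claim} that applies to every forest in the class, at an interior test point, and we show that such examples are generic in the sense of Baire. Second, we prove a corrected rate together with lower bounds that match its exponent up to a constant factor for large $\Lambda$. We do this for both the worst and the best forest. Finally, we show that consistency itself can be lost under very mild singularities of the density, whereas for bounded densities \eqref{eq:claim} survives at almost every point.

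\section{Method}

We recall the estimator and fix the conventions used in the results. Throughout, $p\ge2$, $0<\alpha\le0.2$, $0<\pi\le1$ and $\kappa\in\mathbb{N}$ are fixed, and
\[
q=\pi/p,\qquad \bar q=1-(p-1)q .
\]

\subsection{Forest Building}

A tree repeatedly divides a cell into children of the form $\{X_j\le l\}$ and $\{X_j>l\}$. We call a tree construction, and the resulting forest, \emph{regular} if it has the five properties assumed by \citet{cevid}.
\begin{itemize}
\item[\textbf{(P1)}] Each tree uses $s=s_n$ of the $n$ i.i.d.\ observations, drawn without replacement, and $s_n\to\infty$.
\item[\textbf{(P2)}] The subsample is divided at random into a building half and a populating half. The splits do not depend on the responses of the populating half.
\item[\textbf{(P3)}] Each child receives at least a fraction $\alpha$ of the populating observations of its parent. Each leaf holds at least $\kappa$ and fewer than $2\kappa$ of them.
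\item[\textbf{(P4)}] The law of the tree is invariant under reordering of the subsample.
\item[\textbf{(P5)}] Given the divided subsample and the splits of its ancestors, a node is split along any given coordinate with probability at least $q$.
\end{itemize}
As in \citet{wager} and \citet{naf}, the splits may use the covariates of the populating half. The probability in (P5) refers to the auxiliary randomness of the tree. Property (P5) holds, for example, if with probability $\pi$ a node is offered just one uniformly chosen coordinate.

Nothing else is assumed about the splitting criterion. It may be the exact MMD criterion, its random Fourier approximation, the CART criterion, or a rule that depends on the true distribution and on the test point.

\subsection{Weighting Function}

Let $k$ be a continuous positive definite kernel, scaled so that $k(\mathbf{y},\mathbf{y})\le1$. Put $\varphi(\mathbf{y})=k(\mathbf{y},\cdot)$, so that $\mu(\x)=\E[\varphi(\mathbf{Y})\mid\X=\x]$. A tree gives equal weight to the set $\mathcal{L}(\x)$ of populating observations in the leaf of $\x$ and returns
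\[
T_s(\x)=\frac1{|\mathcal{L}(\x)|}\sum_{i\in\mathcal{L}(\x)}\varphi(\mathbf{Y}_i).
\]
As in \eqref{eq:claim}, $\hat\mu_n(\x)$ is the infinite forest, that is, the average of $T_s(\x)$ over all subsamples and over the auxiliary randomness. Its bias is
\[
\Bias_s(\x)=\|\E T_s(\x)-\mu(\x)\|_\HH .
\]
By the representation of \citet{hoeffding}, $\hat\mu_n(\x)$ is an average of means of $\lfloor n/s\rfloor$ i.i.d.\ terms of norm at most one. Hence $\E\|\hat\mu_n(\x)-\E T_s(\x)\|_\HH^2\le2s/n$, and
\begin{equation}\label{eq:var}
\|\hat\mu_n(\x)-\mu(\x)\|_\HH=\Bias_s(\x)+O_p\big(\sqrt{s/n}\big).
\end{equation}
It therefore suffices to study the bias.

\subsection{Data Models}

Let $\mathcal{P}(\Lambda)$ be the class of models in which $\mu$ is Lipschitz and $\X$ has a density $f$ on $[0,1]^p$ with $f_0\le f\le\Lambda f_0$ for some $f_0>0$. All our lower bounds use the same response and kernel:
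\begin{equation}\label{eq:model}
Y\mid\X\sim N(X_1,1),\qquad k(y,y')=e^{-(y-y')^2/(2\sigma^2)},
\end{equation}
with any fixed $\sigma>0$. Only the density of $\X$ will vary. In this model $\mu$ is Lipschitz, because $\|\varphi(y)-\varphi(y')\|_\HH\le|y-y'|/\sigma$.

\section{Theoretical Results}

We first state the counterexample, then the sharp dependence on $\Lambda$, and finally what happens under weaker and under stronger assumptions on the design. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Failure of the Rate for Every Regular Forest}

Let $\mathbf{c}=(1/2,\dots,1/2)$. Let $\mathcal{G}_\Lambda$ be the complete metric space of measurable functions $g:[0,1]^p\to[1,\Lambda]$ with the $L^1$ distance. Each $g$ defines a covariate density $f=g/\int g$.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ there is $\Lambda_\varepsilon$, depending only on $\varepsilon,p,\alpha,\pi$, such that the following holds in model \eqref{eq:model} for every $\Lambda\ge\Lambda_\varepsilon$.
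\begin{itemize}
\item[(a)] There is $g\in\mathcal{G}_\Lambda$ with values in $\{1,\Lambda\}$ such that, for all large $s$, every regular forest has $\Bias_s(\mathbf{c})\ge s^{-\varepsilon}$.
\item[(b)] For all $(g,\x)$ in a dense $G_\delta$ subset of $\mathcal{G}_\Lambda\times[0,1]^p$, there are infinitely many integers $S$ such that every regular forest has $\Bias_s(\x)\ge s^{-\varepsilon}$ for $S\le s\le S^2$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:false}
Let $s_n\asymp n^\beta$ with $0<\beta<1$, and let $\gamma'>0$ be arbitrary. There are $\Lambda<\infty$ and a model in $\mathcal{P}(\Lambda)$ in which every regular forest satisfies
\[
n^{\gamma'}\|\hat\mu_n(\mathbf{c})-\mu(\mathbf{c})\|_\HH\to\infty\quad\text{in probability}.
\]
In particular, \eqref{eq:claim} does not hold under its stated assumptions.
\end{corollary}

The model does not depend on $n$ or on the forest. A linear mean suffices even at an interior point, because DRF estimates the whole distribution. Observations on opposite sides of the test point can cancel in the estimated mean, but all of them inflate the estimated spread.

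\subsection{Sharp Dependence on the Density Ratio}

In $\mathcal{P}(\Lambda)$, a split of a large node removes a share of length of order at least $\alpha/\Lambda$. Inserting this into the usual argument gives a bias exponent of order $1/\Lambda$. The true order is larger. For $u,r\in(0,1)$ define
\[
\zeta(u,r)=\frac{\log r}{\log(ur)},\qquad \zw=\zeta(1-\alpha,q),\qquad \zb=\zeta(\alpha,\bar q).
\]
Then $0<\zb<\zw<1$. For $p=2$, $\pi=1$ and $\alpha=0.2$ we have $\zw\approx0.76$ and $\zb\approx0.30$. The extremal designs are the cusps
\begin{equation}\label{eq:cusp}
f(\x)\ \propto\ 1+(\Lambda-1)\,\mathbf{1}\{x_2x_3\cdots x_p\le x_1^m\}.
\end{equation}

\begin{theorem}\label{thm:sharp}
There are positive constants $c,C,\Lambda_0$, depending only on $p,\alpha,\pi$, with the following properties.
\begin{itemize}
\item[(a)] For every $\Lambda\ge1$, every model in $\mathcal{P}(\Lambda)$, every $\x$ and every regular forest,
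\[
\Bias_s(\x)=O\big(s^{-c\Lambda^{-\zw}}\big).
\]
\item[(b)] There is a regular forest such that, for $\Lambda\ge\Lambda_0$, in model \eqref{eq:model} with design \eqref{eq:cusp} and $m=\Lambda^{\zw}$,
\[
\Bias_s(\mathbf{0})\ge s^{-C\Lambda^{-\zw}}\quad\text{for all large }s.
\]
\item[(c)] For every $\x$ there is a regular forest such that, for every $\Lambda\ge1$ and every model in $\mathcal{P}(\Lambda)$,
\[
\Bias_s(\x)=O\big(s^{-c\Lambda^{-\zb}}\big).
\]
\item[(d)] For $\Lambda\ge\Lambda_0$, in model \eqref{eq:model} with design \eqref{eq:cusp} and $m=\Lambda^{\zb}$, every regular forest has
\[
\Bias_s(\mathbf{0})\ge s^{-C\Lambda^{-\zb}}\quad\text{for all large }s.
\]
\end{itemize}
\end{theorem}

By \eqref{eq:var} and part (a), the statement \eqref{eq:claim} becomes true on $\mathcal{P}(\Lambda)$ once its exponent is replaced by
\begin{equation}\label{eq:correct}
\gamma_\Lambda=\min\Big(\frac{1-\beta}{2},\ c\,\beta\,\Lambda^{-\zw}\Big).
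\end{equation}
Part (b) shows that only the constant in the second term can be improved. Parts (c) and (d) show how much can be gained at the worst test point by choosing the splitting rule with that point in mind: the power of $\Lambda$ improves from $\zw$ to $\zb$, and no further.

Both powers come from the same balance. Suppose that a split is along $X_1$ with probability $r$ and then keeps a share $u$ of the observations. The cusp outweighs the rest of the cell by a factor of about $\Lambda/m$. Exhausting it takes a run of $t$ such splits with $u^t\approx m/\Lambda$, which has probability $(m/\Lambda)^{\log r/\log u}$. The bias exponent is of the order of this escape rate plus $1/m$, and the two terms are equal at $m=\Lambda^{\zeta(u,r)}$.

\subsection{Unbounded Densities and Typical Test Points}

Since $\gamma_\Lambda>0$, DRF is consistent under bounded densities. The upper bound on the density cannot be replaced by moment conditions, even if the density is constant near the test point.

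\begin{theorem}\label{thm:incons}
There is a density $f$ on $[0,1]^p$, bounded away from zero, constant on $\{1/4\le x_1\le3/4\}$ and with $\int f^r<\infty$ for all $r\ge1$, such that in model \eqref{eq:model} every regular forest has
\[
\liminf_{s\to\infty}\Bias_s(\x)>0\qquad\text{whenever } 1/4<x_1<3/4\text{ and }x_2=1/2 .
\]
\end{theorem}

As $\hat\mu_n(\x)$ is bounded, it cannot converge to $\mu(\x)$ in probability at these points. In the other direction, the argument of \citet{wager} does extend to most test points of a bounded design.

\begin{proposition}\label{prop:typical}
Consider a model in $\mathcal{P}(\Lambda)$ and a point $\x$ such that $\P(\X\in R)/\vol(R)$ has a limit as the diameter of the axis-parallel box $R$, with $\x\in R\subset[0,1]^p$, tends to zero. Then every regular forest with $s_n\asymp n^\beta$ satisfies \eqref{eq:claim} at $\x$.
\end{proposition}

The hypothesis holds at every continuity point of $f$. It also holds at Lebesgue-almost every point, by the strong differentiation theorem for bounded functions \citep{jmz}. The points at which \eqref{eq:claim} fails thus always form a null set, although for large $\Lambda$ failure is typical in the category sense of Theorem~\ref{thm:main}(b).

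\section{Applications}

\subsection{Induced Estimates and Inference}

\citet{cevid} deduce consistency of the plug-in estimates of bounded continuous targets, distribution functions and quantiles. Their deduction uses only convergence of $\hat\mu_n(\x)$ in probability, so these corollaries remain valid by \eqref{eq:correct}. The rate for targets in $\HH$ does not. All our lower bounds are obtained from the single target $\E[k(x_1,Y)\mid\X=\x]$, see Lemma~\ref{lem:bias}. They therefore also apply to ordinary honest regression forests with the real response $k(x_1,Y)$.

Theorem~3 of \citet{naf} asserts, for a range of $\beta<1$, that the error of DRF is of the order of its standard deviation, which is $O(\sqrt{s_n/n})$. Model \eqref{eq:model} with a density bounded above and below meets their assumptions (D1)--(D7). Indeed, $k(y,y)=1$, the response has full support, the nonzero elements of $\HH$ are bounded, continuous and nonconstant, and $N(x_1,1)$ is Lipschitz in total variation. Corollary~\ref{cor:false} with $\gamma'=(1-\beta)/2$ shows that this assertion also needs a further condition on the design or on the test point.

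\subsection{Choice of the Splitting Direction}

The obstruction disappears without (P5). Consider the tree that always splits a longest side of the cell at the sample median, which is shape regular in the spirit of \citet{bettinger}. It satisfies (P1)--(P4). By Lemma~\ref{lem:trace} below, with probability at least $1-1/s$, each split of a cell of probability at least $(\log s)^2/s$ keeps a share of at least $\alpha/(2\Lambda)$ of the length. By induction, the ratio of the longest to the shortest side stays at most $2\Lambda/\alpha$ down to this scale. The bias is therefore $O(((\log s)^2/s)^{1/p})$ on $\mathcal{P}(\Lambda)$. With $\beta=p/(p+2)$, the error is $O_p(n^{-1/(p+2)}(\log n)^{2/p})$ at every point and for every $\Lambda$. Our examples are thus difficult for regular forests, and not for estimators in general.

\section{Conclusion}

For regular forests in dimension at least two, the ratio of the density bounds enters the exponent of the worst-case pointwise rate, whatever the splitting criterion. We have found the order of this exponent for the worst and the best forest. A pointwise guarantee for DRF therefore has to depend on this ratio, or assume more of the density at the test point, or exclude a null set. We have not determined the exact exponent for a given $\Lambda$, nor its order for the best forest that must serve all test points at once.

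\appendix

\section{Implementation Details}\label{app:trees}

We describe the two forests used in Theorem~\ref{thm:sharp}. Neither looks at the responses. A node with $N\ge2\kappa$ populating observations is split so that each child receives at least $N_-=\max(\kappa,\lceil\alpha N\rceil)$ of them. This is possible because $N_-\le\lfloor N/2\rfloor$ and ties have probability zero. Smaller nodes are leaves.

\begin{itemize}
\item The \emph{slow forest} draws coordinate $1$ with probability $q$ and each other coordinate with probability $(1-q)/(p-1)$. It gives exactly $N_-$ observations to the upper child.

\item The \emph{forest aimed at $\x$} divides its first levels into $p$ consecutive phases of $\lfloor\log s/(2p\log(1/\alpha))\rfloor$ levels each. In phase $j$ it draws coordinate $j$ with probability $\bar q$ and each other coordinate with probability $q$. After the last phase it draws uniformly. Suppose that a node containing $\x$ draws coordinate $j$. If at least $N_-$ observations lie on each side of $x_j$, it cuts at $x_j$. Otherwise it cuts so that the child containing $\x$ receives exactly $N_-$ observations. All other nodes cut at the median.
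\end{itemize}
Both forests are regular. In the aimed forest, the first case occurs at most once per coordinate on the path to $\x$, since afterwards no observation lies above $x_j$.

\section{Derivations and Proofs}\label{app:proofs}

After some preliminaries, we prove the results in the order in which they were stated.

\subsection{Preliminaries}

For a box $R$, write $P(R)=\P(\X\in R)$ and let $\ell_j(R)$ be its $j$th side length. We call $\prod_{j\ge2}\ell_j(R)$ its \emph{cross-section}. The \emph{share} of a child $R'$ of $R$ is $P(R')/P(R)$. Put
\[
\alpha_0=\alpha/2,\qquad \tau_s=(\log s)^2/s .
\]

\begin{lemma}\label{lem:trace}
There are numbers $\epsilon_s\to0$ and events $\Omega_s$, determined by the populating covariates, such that the following holds for all large $s$ and any design. We have $\P(\Omega_s)\ge1-1/s$. On $\Omega_s$, every box $R$ with $P(R)\ge\tau_s$ contains at least $(\log s)^2/6$ populating observations, and the fraction of them in any box $R'\subset R$ is within $\epsilon_s$ of $P(R')/P(R)$.
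\end{lemma}

\begin{proof}
Let $\hat P$ be the empirical measure of the $s'\ge s/3$ populating covariates. Boxes pick out at most $(2s'+1)^{2p}$ subsets of $2s'$ points. The relative deviation inequalities of Vapnik and Chervonenkis \citep[Theorem~5.1]{boucheron} therefore give a constant $C_p$ such that, with probability at least $1-1/s$, all boxes satisfy
\[
|\hat P(R')-P(R')|^2\le C_p\max\{\hat P(R'),P(R')\}\frac{\log s}{s}.
\]
If $R'\subset R$ and $P(R)\ge\tau_s$, the right side is at most $C_p\max\{\hat P(R),P(R)\}^2/\log s$. Taking $R'=R$ shows that $\hat P(R)/P(R)\to1$ uniformly. Both claims follow.
\end{proof}

The \emph{trace} of a tree at $\x$ is the sequence $[0,1]^p=R_0\supset R_1\supset\cdots$ of cells containing $\x$, kept constant from the first cell with probability below $\tau_s$. We denote that cell by $R^*$. We write $\P_*$ and $\E_*$ for probability and expectation given a divided subsample in $\Omega_s$, and we take $s$ large. All bounds on $\P_*$ and $\E_*$ will be uniform over such subsamples.

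By Lemma~\ref{lem:trace} and (P3), every cell before $R^*$ is split, and both children have shares in $[\alpha-\epsilon_s,1-\alpha+\epsilon_s]\subset[\alpha_0,1-\alpha_0]$. Hence $R^*$ contains the leaf of $\x$, and $\alpha_0\tau_s\le P(R^*)<\tau_s$. The number of splits in the trace lies between
\[
t_s^-=\Big\lfloor\frac{\log\tau_s}{\log(\alpha-\epsilon_s)}\Big\rfloor\sim\frac{\log s}{\log(1/\alpha)}
\qquad\text{and}\qquad
t_s^+=\Big\lceil\frac{\log s}{\alpha_0}\Big\rceil .
\]

By (P2), the populating responses can be integrated out given the tree and the covariates:
\begin{equation}\label{eq:honest}
\E T_s(\x)=\E\Big[\frac1{|\mathcal{L}(\x)|}\sum_{i\in\mathcal{L}(\x)}\mu(\X_i)\Big].
\end{equation}
If $\mu$ is $L$-Lipschitz, it follows that
\begin{equation}\label{eq:upper}
\Bias_s(\x)\le L\sum_{j=1}^p\E\big[\ell_j(R^*)\mathbf{1}_{\Omega_s}\big]+\frac{Lp}{s}.
\end{equation}
For a lower bound, a long cell $R^*$ is not enough in itself, since the remaining splits might select observations close to $\x$. The next lemma shows that usually there are none to select.

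\begin{lemma}\label{lem:bias}
Consider model \eqref{eq:model} and a point $\x$. Let $h,v\in(0,1]$, suppose that $f\le\bar f$ on the slab $\{\x':|x_1'-x_1|\le h\}$, and assume
\begin{equation}\label{eq:empty}
2^{p+2}s\bar f\,h\,v\,(1+\log(1/v))^{p-2}\le1 .
\end{equation}
If the cross-section of $R^*$ is at most $v$ with $\P_*$-probability at least $\varrho$, then
\[
\Bias_s(\x)\ge\langle\mu(\x)-\E T_s(\x),\varphi(x_1)\rangle_\HH\ge c_\sigma\varrho h^2,
\]
where $c_\sigma>0$ depends only on $\sigma$.
\end{lemma}

\begin{proof}
The first inequality holds because $\|\varphi(x_1)\|_\HH=1$. A Gaussian integral gives
\[
\langle\mu(\x'),\varphi(x_1)\rangle_\HH=\frac{\sigma}{\sqrt{1+\sigma^2}}\exp\Big(-\frac{(x_1'-x_1)^2}{2(1+\sigma^2)}\Big).
\]
So $\langle\mu(\x)-\mu(\x'),\varphi(x_1)\rangle_\HH\ge2c_\sigma(x_1'-x_1)^2\ge0$ on the cube, for a suitable $c_\sigma$.

A product of $p-1$ independent uniform variables is at most $v$ with probability $v\sum_{i\le p-2}\log^i(1/v)/i!\le v(1+\log(1/v))^{p-2}$. By \eqref{eq:empty}, the deterministic set
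\[
D=\Big\{\x':\ |x_1'-x_1|\le h,\ \prod_{j\ge2}|x_j'-x_j|\le v\Big\}
\]
thus has probability at most $1/(4s)$. With probability at least $1/2$, the subsample is in $\Omega_s$ and avoids $D$. If in addition the cross-section of $R^*$ is at most $v$, every observation in the leaf has first coordinate further than $h$ from $x_1$. Now apply \eqref{eq:honest}.
\end{proof}

\subsection{Layered designs and the proof of Theorem~\ref{thm:main}}

Fix an interior point $\z$, and use the coordinates $w_j=x_j-z_j$ for $j=1,2$. Take positive sequences $a_1>a_2>\cdots$ and $b_{-1}=b_0>b_1>\cdots$, such that the rectangle $U=\{|w_1|\le a_1,\ |w_2|\le b_0\}$ lies in the open unit square. Define the \emph{layers}
\[
A_i=\{a_{i+1}<|w_1|<a_i,\ \ b_i/2<(-1)^iw_2<b_i\},\qquad i\ge1 .
\]
Each layer consists of two congruent rectangles and has area $|A_i|=(a_i-a_{i+1})b_i$. We identify planar sets with their products with $[0,1]^{p-2}$. A density $f$ is \emph{layered} if $f\ge f_0>0$ on the cube,
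\[
f=f_0\Big(1+\sum_{i\ge1}\frac{M_i}{|A_i|}\mathbf{1}_{A_i}\Big)\quad\text{on }U,
\]
and the masses $M_i>0$ satisfy, for some positive integers $K_i$,
\begin{equation}\label{eq:layer}
4a_ib_{i-2}+\sum_{l>i}M_l<\tfrac12\alpha_0^{K_i+1}M_i\qquad(i\ge1).
\end{equation}

The \emph{reach} of a cell is the supremum of $|w_1|$ over it, and its \emph{$i$-height} is the supremum of $(-1)^iw_2$. A cell thus has two heights, one for each parity of $i$. Reach and heights do not increase along the trace. Define the events
\begin{align*}
E_0&=\{\text{every cell of the trace with reach}\le a_1\text{ has both heights}\le b_0\},\\
E_i&=\{\text{every cell of the trace with reach}\le a_{i+1}\text{ has $i$-height}\le b_i\},\qquad i\ge1.
\end{align*}
They say that a cell cannot become shorter without becoming much thinner.

\begin{lemma}\label{lem:layer}
For a layered density there are $\varrho_0>0$ and $s_0$ such that the following holds for $s\ge s_0$. For every regular tree, every $I\ge1$ and every test point with $|w_1|\le a_{I+1}$ and $|w_2|\le b_I/2$,
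\[
\P_*(E_0\cap\dots\cap E_I)\ge\varrho_0\prod_{i=1}^I\big(1-(1-q)^{K_i}\big).
\]
\end{lemma}

\begin{proof}
Choose $N$ with $(1-\alpha_0)^N\le f_0b_0/2$, and take $s$ so large that $t_s^-\ge N$. With probability at least $\varrho_0=q^N$, the first $N$ splits are all along coordinate $2$. Then $\ell_2(R_N)\le P(R_N)/f_0\le b_0/2$, so both heights are at most $b_0$ while the reach still exceeds $a_1$. Hence $\P_*(E_0)\ge\varrho_0$.

Put $\nu(R)=P(R)/(f_0\prod_{j\ge3}\ell_j(R))$. A split along coordinate $1$ or $2$ multiplies $\nu$ by the share of the child. For a cell inside $U$, $\nu(R)$ is the integral of $f/f_0$ over the planar projection of $R$, and splits along the other coordinates leave it unchanged.

Fix $1\le i\le I$, and let $t\ge1$ be the first time at which the reach is at most $a_i$. The events $E_0,\dots,E_{i-1}$ are determined by the trace up to this stopping time. Suppose that they hold. If $t=\infty$, or if the $i$-height of $R_t$ is at most $b_i$, then $E_i$ holds.

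Otherwise $R_{t-1}$ has reach above $a_i$ and $i$-height above $b_i$, and it contains the test point. Its projection therefore contains one of the two rectangles of $A_i$. The split leading to $R_t$ is along coordinate $1$, so
\[
\nu(R_t)\ge\alpha_0M_i/2 .
\]
By $E_0,\dots,E_{i-1}$, both heights of $R_t$ are at most $b_{i-2}$. Thus $R_t$ lies in $U$, its projection has area at most $4a_ib_{i-2}$, and it misses $A_1,\dots,A_{i-1}$. For any subcell that also misses $A_i$, the value of $\nu$ is at most the left side of \eqref{eq:layer}.

Consider the next $K_i$ splits along coordinate $1$ or $2$, as far as they occur. In each of them, both children have $\nu\ge\alpha_0^{K_i+1}M_i/2$. By \eqref{eq:layer}, both children meet $A_i$. So the reach stays above $a_{i+1}$ throughout these splits. If one of them is along coordinate $2$, it cuts at a level with $b_i/2<(-1)^iw_2<b_i$, and the child containing the test point has $i$-height at most $b_i$.

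Consequently $E_i$ can fail only if all $K_i$ splits occur and are along coordinate $1$. By (P5), given the past and given that a split is along coordinate $1$ or $2$, it is along coordinate $1$ with probability at most $1-q$. The conditional probability that $E_i$ fails is therefore at most $(1-q)^{K_i}$. Multiplying over $i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eta=\varepsilon/9$, choose $K$ with $(1-q)^K\le\eta$, and set
\[
\rho=\alpha_0^{K+1}/10,\qquad \Lambda_\varepsilon=1+\frac{2}{\eta\rho^3}.
\]
Take an interior point $\z$ and a small $\delta>0$. Let $a_i=\delta(1-\eta)^i$ for $i\ge1$ and $b_i=\delta\rho^i$ for $i\ge0$. Let $g\in\mathcal{G}_\Lambda$ be any function that equals $\Lambda$ on the layers and $1$ on the rest of $U$. Then $M_i=(\Lambda-1)\eta a_ib_i\ge2a_ib_i/\rho^3$. Each of the two terms on the left of \eqref{eq:layer} is at most $2\rho M_i$. So $f=g/\int g$ is layered with $K_i=K$, and $1/\Lambda\le f\le\Lambda$.

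Let $I=\lfloor\log s\rfloor$, and let the test point lie in the neighborhood
\[
\mathcal{V}_s=\{|w_1|<a_{I+1}/2,\ |w_2|<b_I/2\}
\]
of $\z$. By Lemma~\ref{lem:layer}, the event $E_0\cap\dots\cap E_I$ has $\P_*$-probability at least $\varrho_0(1-\eta)^I\ge\varrho_0s^{-2\eta}$. On this event the reach of $R^*$ exceeds $a_I$ for large $s$. Otherwise both heights would be at most $b_{I-2}$, and since $\rho<e^{-2}$ we would get $P(R^*)\le2\Lambda b_{I-2}=O(s^{-2})$, contradicting $P(R^*)\ge\alpha_0\tau_s$.

Hence $\ell_1(R^*)\ge a_I/2\ge\delta s^{-2\eta}/2$. As $\vol(R^*)\le\Lambda\tau_s$, the cross-section is at most $v=2\Lambda\tau_ss^{2\eta}/\delta$. Condition \eqref{eq:empty} holds with $h=s^{-3\eta}$ for large $s$. Lemma~\ref{lem:bias} gives, for all large $s$ and all regular forests,
\begin{equation}\label{eq:local}
\Bias_s(\x)\ge c_\sigma\varrho_0s^{-8\eta}\ge2s^{-\varepsilon}\qquad\text{for all }\x\in\mathcal{V}_s .
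\end{equation}
Taking $\z=\mathbf{c}$, $\delta=1/4$ and $g=1$ outside $U$ proves (a).

For (b), let $\mathcal{O}_N$ be the interior of the set of pairs $(g,\x)$ that have the stated property for some $S\ge N$. By Baire's theorem it suffices to show that each $\mathcal{O}_N$ is dense. Take any element of $\mathcal{G}_\Lambda$ and any interior point $\z$. Overwriting the function on $U$ as above changes it arbitrarily little in $L^1$ when $\delta$ is small. Call the result $g$, and choose $S\ge N$ so large that \eqref{eq:local} holds for all $s\ge S$.

All designs from $\mathcal{G}_\Lambda$ have the same null sets, hence the same regular forests. Replacing $g$ by $g'$ changes the density of the subsample by at most $2s\|g-g'\|_1$ in $L^1$. Since $\|T_s\|_\HH\le1$, it changes $\Bias_s(\x)$ by at most the same amount, for every forest and every $\x$. So the stated property holds for all $g'$ close to $g$ and all $\x\in\bigcap_{S\le s\le S^2}\mathcal{V}_s$. Thus $(g,\z)\in\mathcal{O}_N$.
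\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:false}]
Apply Theorem~\ref{thm:main}(a) with $\varepsilon<\min(\gamma',(1-\beta)/2)$. The bias is eventually at least $s_n^{-\varepsilon}\ge n^{-\varepsilon}$, and the remainder in \eqref{eq:var} is $o_p(n^{-\varepsilon})$.
\end{proof}

\subsection{Upper bounds in Theorem~\ref{thm:sharp}}

Both halves of the proof follow the average density of the cell,
\[
F(R)=\frac{P(R)}{f_0\vol(R)}\in[1,\Lambda].
\]
For $u,r\in(0,1)$ put $\lambda=\log r/\log u$, so that $u^\lambda=r$ and $\zeta=\zeta(u,r)=\lambda/(1+\lambda)$. When $F$ is large, a split along coordinate $j$ must remove a noticeable length. When $F$ is small, such a split either removes length or pushes $F$ towards its lower limit $1$. The next lemma combines the two effects.

\begin{lemma}\label{lem:shrink}
Consider a model in $\mathcal{P}(\Lambda)$, a coordinate $j$, and a fixed block of $t$ consecutive steps among the first $t_s^-$ steps of the trace. Suppose that each of these splits is along $j$ with conditional probability at least $r$, and that all but at most one of those along $j$ keep a share of at most $u$. Then
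\[
\E_*\ell_j(R^*)\le8\exp(-c_0\Lambda^{-\zeta}t),\qquad
c_0=\frac r2\min\Big(\frac{1-r}{1+\lambda},\ 1-u\Big).
\]
\end{lemma}

\begin{proof}
Let $F_\circ=\Lambda^{1-\zeta}$, so that $F_\circ^{-\lambda}=F_\circ/\Lambda=\Lambda^{-\zeta}$. Put $e_0=r/(2(1+\lambda))$ and
\[
\psi(F)=1-e_0\min(F,F_\circ)^{-\lambda}.
\]
Then $1/2\le\psi\le\psi_\circ:=1-e_0\Lambda^{-\zeta}$. Call a split along $j$ in the block exceptional if it keeps a share above $u$. Let $\omega=4$ before the exceptional split and $\omega=1$ after it, and set $W=\omega\,\ell_j(R)\,\psi(F(R))$. Primes denote values after one step. Put $G=W'/(\omega\ell_j(R))$. We always have $G\le\psi_\circ$, and $G\le\psi_\circ/4$ at an exceptional split.

Suppose that a non-exceptional split along $j$ keeps a fraction $v$ of the length. Comparing probability and volume for the kept and the discarded child gives
\begin{equation}\label{eq:two}
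F'\le uF/v,\qquad 1-v\ge(1-u)F/\Lambda .
\end{equation}

First let $F\le F_\circ$. By the first inequality in \eqref{eq:two},
\[
G=v\,\psi(F')\le v-\frac{e_0}{r}v^{1+\lambda}F^{-\lambda}\le1-\frac{e_0}{r}F^{-\lambda},
\]
because the middle expression increases in $v\in[0,1]$. The last bound lies in $[1/2,\psi_\circ]$, so it also covers an exceptional split. The conditional mean of $G$ is therefore at most
\[
r\Big(1-\frac{e_0}{r}F^{-\lambda}\Big)+(1-r)\psi_\circ=\psi(F)-(1-r)e_0\Lambda^{-\zeta}\le\psi(F)(1-c_0\Lambda^{-\zeta}).
\]

Now let $F>F_\circ$, so that $\psi(F)=\psi_\circ$. Every split along $j$ has $G\le\psi_\circ(1-(1-u)\Lambda^{-\zeta}/2)$, by the second inequality in \eqref{eq:two} or because it is exceptional. Again the conditional mean of $G$ is at most $\psi(F)(1-c_0\Lambda^{-\zeta})$.

Thus the mean of $W$ contracts by the factor $1-c_0\Lambda^{-\zeta}$ at each step of the block. Initially $W\le4$, and always $\ell_j\le2W$. Later splits do not increase $\ell_j$.
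\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a) and (c)]
For (a), apply Lemma~\ref{lem:shrink} to each coordinate with $r=q$, $u=1-\alpha+\epsilon_s$ and $t=t_s^-$. For (c), take the forest aimed at $\x$ from Appendix~\ref{app:trees}. For large $s$ its phases end before step $t_s^-$, and $N_-/N\to\alpha$ uniformly along the trace by Lemma~\ref{lem:trace}. Apply Lemma~\ref{lem:shrink} to coordinate $j$ during phase $j$, with $r=\bar q$ and $u=\alpha+o(1)$.

In both cases $t$ is at least a constant multiple of $\log s$. For fixed $\Lambda$, the quantity $c_0\Lambda^{-\zeta}$ is continuous in $u$, so it eventually exceeds half its limit. The claims follow from \eqref{eq:upper}.
\end{proof}

\subsection{Lower bounds in Theorem~\ref{thm:sharp}}

We use design \eqref{eq:cusp} with $m\ge1$, and the test point $\mathbf{0}$. The cells of the trace have the form $R=\prod_j[0,\ell_j]$. Put
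\[
y=y(R)=\log(\ell_2\cdots\ell_p/\ell_1^m).
\]
A uniform point of $R$ has coordinates $\ell_je^{-\xi_j}$, with independent standard exponential variables $\xi_j$. The cusp therefore occupies the fraction
\[
H(y)=\P(\xi_2+\dots+\xi_p\ge y+m\xi_1)
\]
of the volume, and $F=1+(\Lambda-1)H(y)\ge\Lambda H(y)$. The function $H$ is decreasing and tends to zero. For $y\ge0$, the formula for the tail of the gamma distribution gives
\begin{equation}\label{eq:H}
H(y)=\frac{e^{-y}Q(y)}{m},\qquad
Q(y)=\int_0^\infty e^{-(1+1/m)w}\sum_{i=0}^{p-2}\frac{(y+w)^i}{i!}\,dw .
\end{equation}
Here $Q$ is a polynomial of degree $p-2$ with $Q(0)\ge1/2$. Its coefficients are nonnegative and bounded in terms of $p$ alone.

\begin{lemma}\label{lem:trap}
There is $C_0$, depending only on $p,\alpha,\pi$, with the following property. Let $\Lambda\ge C_0m$, $u\in[\alpha_0,1-\alpha_0]$, $r\in[q,1-q]$ and $\lambda=\log r/\log u$. Suppose that each split of the trace of a regular tree is along coordinate $1$ with conditional probability at most $r$, and in that case keeps a share of at least $u$. Then
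\[
\P_*\big(F(R^*)\ge2\big)\ge\tfrac12\exp\big(-C_0(m/\Lambda)^\lambda t_s^+\big).
\]
\end{lemma}

\begin{proof}
The exponent $\lambda$ ranges over a compact subset of $(0,\infty)$, so all constants below can be bounded in terms of $p,\alpha,\pi$. Put
\[
z=\max\Big(1,\frac{\Lambda}{mF}\Big),\qquad Z=\frac{\alpha_0\Lambda}{2m},\qquad \delta=\frac{\alpha_0}{4p}.
\]
If $z<Z$, then $F>2/\alpha_0\ge2$. We bound one step from such a cell.

\emph{Splits along coordinate $1$.} The volume does not increase, so $F'\ge uF$ and $z'\le z/u$.

\emph{Splits along another coordinate.} We claim that $z'\le C_1z^{1-\delta}$ for a constant $C_1\ge2$. The split keeps the fraction $e^{y'-y}$ of the volume, where $y'\le y$. If $y'\le0$, then $F'\ge\Lambda H(0)\ge\Lambda/(2m)$ and $z'\le2$. If $y'>0$, the kept share satisfies, by \eqref{eq:H},
\[
1-\alpha_0\ \ge\ e^{y'-y}\,\frac{F'}{F}\ \ge\ \Big(1-\frac1F\Big)\frac{Q(y')}{Q(y)}\ \ge\ \Big(1-\frac{\alpha_0}2\Big)\Big(\frac{y'}y\Big)^p .
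\]
Hence $(y'/y)^p\le1-\alpha_0/2$, which gives $y'\le(1-2\delta)y$ and $z'\le2e^{y'}\le2e^{(1-2\delta)y}$. On the other hand $F\le2(F-1)\le2\Lambda H(y)$, so $e^y\le2Q(y)z$. Therefore $z'\le4Q(y)e^{-\delta y}z^{1-\delta}$. The claim follows because $Q(y)e^{-\delta y}$ is bounded.

\emph{Drift.} For every $\theta>0$, the two bounds show that the conditional mean of $(z')^\theta$ is at most $ru^{-\theta}z^\theta+C_1^\theta z^{\theta(1-\delta)}$. Put $\lambda'=(1-\delta)\lambda$. Then $ru^{-\lambda}=1$ and $ru^{-\lambda'}=r^\delta<1$. For
\[
V(z)=z^\lambda+C_2z^{\lambda'},\qquad C_2=\frac{2C_1^\lambda}{1-r^\delta},
\]
the conditional mean of $V(z')-V(z)$ is thus at most
\[
-C_1^\lambda z^{\lambda'}+C_2C_1^{\lambda'}z^{(1-\delta)\lambda'} .
\]
There are constants $z_1\ge2$ and $C_3$ such that this expression is nonpositive for $z\ge z_1$ and at most $C_3$ for $z\le z_1$.

\emph{Survival.} Let $\Psi(z)=1-V(z)/V(Z)$ and $\eta=2C_3Z^{-\lambda}$. If $C_0$ is large enough, then $\Psi(z_1)\ge1/2$ and $\eta\le1/2$. Whenever $z<Z$, the conditional mean of $\Psi(z')$ is at least $(1-\eta)\Psi(z)$. For $z\ge z_1$ this holds because the drift is nonpositive. For $z\le z_1$ it holds because $C_3/V(Z)\le\eta/2\le\eta\Psi(z)$. It is trivial once the trace has stopped.

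Let $W_t$ be the value of $\Psi$ at $R_t$ if $z<Z$ at all of $R_0,\dots,R_t$, and let $W_t=0$ otherwise. Since $\Psi\le0$ on $[Z,\infty)$, we obtain $\E_*W_{t+1}\ge(1-\eta)\E_*W_t$. The root has $y=0$ and $z\le2$, so $W_0\ge1/2$. As $W_t\le1$, taking $t=t_s^+$ gives
\[
\P_*\big(F(R^*)\ge2\big)\ge\E_*W_t\ge\tfrac12(1-\eta)^t\ge\tfrac12e^{-2\eta t}.
\]
Finally, $2\eta\le C_0(m/\Lambda)^\lambda$ if $C_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b) and (d)]
Every regular tree satisfies the hypothesis of Lemma~\ref{lem:trap} with $r=\bar q$ and $u=\alpha-\epsilon_s$, because (P5) reserves probability $(p-1)q$ for the other coordinates. The slow forest of Appendix~\ref{app:trees} satisfies it with $r=q$ and $u=1-\alpha-o(1)$. Let $\zeta=\zb$ in the first case and $\zeta=\zw$ in the second, and let $m=\Lambda^\zeta$.

For $\Lambda\ge\Lambda_0$ we have $\Lambda\ge C_0m$. As $s\to\infty$, $\lambda\to\zeta/(1-\zeta)$, and hence $(m/\Lambda)^\lambda\to1/m$. For large $s$, Lemma~\ref{lem:trap} therefore gives
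\[
\P_*\big(F(R^*)\ge2\big)\ge s^{-2C_0/(\alpha_0m)} .
\]
On this event $H(y)\ge1/\Lambda$, so $e^y\le K$ for a constant $K$ that does not depend on $s$. The cross-section $\chi$ of $R^*$ then satisfies $\chi\le K\ell_1^m$ and $\chi\ell_1\le\Lambda\tau_s$. Thus $\chi^{m+1}\le K(\Lambda\tau_s)^m$, and $\chi\le v:=s^{1/m-1}$ for large $s$. Condition \eqref{eq:empty} holds with $h=s^{-2/m}$ for large $s$. Lemma~\ref{lem:bias} gives
\[
\Bias_s(\mathbf{0})\ge c_\sigma\,s^{-(4+2C_0/\alpha_0)/m},
\]
which proves both claims with $C=5+2C_0/\alpha_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:incons}}

Take $\z=\mathbf{c}$, $\rho=\alpha_0/3$ and
\[
a_i=\frac14+\frac1{4(i+1)},\qquad M_i=\rho^{i^2},\qquad K_i=2i\quad(i\ge1),\qquad b_i=M_{i+5}\quad(i\ge0).
\]
Let $f=f_0(1+\sum_iM_i\mathbf{1}_{A_i}/|A_i|)$ on the whole cube. The left side of \eqref{eq:layer} is at most $4M_{i+1}=4\rho^{2i+1}M_i$, so $f$ is layered. It equals $f_0$ where $|w_1|\le1/4$. Moreover
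\[
M_i/|A_i|=4(i+1)(i+2)\rho^{-10i-25},\qquad |A_i|\le\rho^{i^2},
\]
so all powers of $f$ are integrable.

Fix a test point with $w_2=0$ and $h:=1/4-|w_1|>0$. Letting $I\to\infty$ in Lemma~\ref{lem:layer}, the event $E=\bigcap_{i\ge0}E_i$ has $\P_*$-probability at least
\[
\varrho=\varrho_0\prod_{i\ge1}\big(1-(1-q)^{2i}\big)>0 .
\]
Since $f$ depends only on $(x_1,x_2)$, the quantity $\nu$ from the proof of that lemma never increases along the trace. It shrinks by a factor of at most $1-\alpha_0$ at each split along coordinate $2$. Hence $\E_*\nu(R^*)\le(1-q\alpha_0)^{t_s^-}/f_0$. By Markov's inequality there is $c_1>0$ such that, for large $s$, the event $E\cap\{\nu(R^*)\le s^{-c_1}\}$ has $\P_*$-probability at least $\varrho/2$. We work on this event.

Let $l\ge0$ be minimal such that the larger height of $R^*$ exceeds $b_{l+1}$. Choose $i\in\{l+1,l+2\}$ so that this height is the $i$-height. It exceeds $b_i$, so by $E_i$ the reach exceeds $a_{i+1}>1/4$. Thus $\ell_1(R^*)\ge h$, and the projection of $R^*$ contains one rectangle of $A_{i+2}$. Therefore
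\[
M_{l+4}/2\le\nu(R^*)\le s^{-c_1},
\]
which forces $l\ge c_2\sqrt{\log s}$ for some $c_2>0$ and large $s$. By minimality of $l$, the projection has area at most $2b_l=2M_{l+5}$. Consequently
\[
\vol(R^*)\le\frac{2M_{l+5}}{f_0\,\nu(R^*)}P(R^*)\le\frac4{f_0}\rho^{2l+9}\tau_s .
\]
The cross-section is thus at most $v=s^{-1}e^{-c_3\sqrt{\log s}}$ for some $c_3>0$ and large $s$. On the slab of half-width $h$ around the test point we have $f=f_0$, so \eqref{eq:empty} holds for large $s$. Lemma~\ref{lem:bias} gives $\Bias_s(\x)\ge c_\sigma\varrho h^2/2$. \qed

\subsection{Proof of Proposition~\ref{prop:typical}}

Put $\alpha'=3\alpha/4$ and $t=t_s^-$. The fraction of length kept by a split equals its share times $F/F'$. By hypothesis $F$ has a limit at $\x$, and this limit is at least $1$. So there is $\delta>0$ such that, for large $s$, a split of a cell of the trace with diameter at most $\delta$ keeps at most a fraction $1-\alpha'$ of the length.

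Every split of the trace keeps at most a fraction $1-\alpha_0/\Lambda$ of the length. Hence the diameter is at most $\delta$ once each coordinate has been split $N$ times, for some $N$ that does not depend on $s$. Let $t_0$ be the first such time, truncated at $t$. By (P5) and comparison with a binomial variable,
\[
\P_*(t_0>i)=O\big((1+i)^N(1-q)^i\big)
\]
uniformly in $s$. Thus $\E_*(1-q\alpha')^{-t_0}$ is bounded. After time $t_0$, the mean of each side length contracts by the factor $1-q\alpha'$ per step. It follows that
\[
\E_*\ell_j(R^*)\le\E_*(1-q\alpha')^{t-t_0}=O(e^{-q\alpha't})=s^{-q\alpha'/\log(1/\alpha)+o(1)} .
\]
For $\alpha\le0.2$ we have $\tfrac12\log(1/(1-\alpha))\le5\alpha/8<\alpha'$. The rate \eqref{eq:claim} now follows from \eqref{eq:upper} and \eqref{eq:var}. \qed

\end{document}
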